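\documentclass[10pt]{article}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{example}{Example}

\begin{document}

\title{Inverse $M$-matrix, linear systems in almost quadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized algorithm for linear systems whose matrix is an arbitrary inverse $M$-matrix
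of size $n$, given by its entries. It reaches relative error $\eps$, in mean square and in a natural
energy norm, with an expected number $O(n^2(\log\log n)^4\log(1/\eps))$ of exact arithmetic
operations, whatever the condition number. For symmetric matrices $O(n^2\log(1/\eps))$ operations
suffice, which is optimal for fixed $\eps$. Both results come from new inequalities for the inner
products attached to a double potential and to its random principal submatrices.
\end{abstract}

\setlength{\parskip}{0.1cm}

{\small\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction and Main Results.}

We show that a linear system $Ux=b$, where $U$ is an inverse $M$-matrix, can be solved
approximately in little more than the time needed to read $U$. Up to a diagonal scaling, such a $U$
is the Green matrix of a finite Markov chain. The basic operations of Potential Theory are systems
of this kind: finding an equilibrium potential, sweeping a measure onto a set, recovering the
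generator from the Green matrix. Dellacherie, Mart\'inez and San Mart\'in \cite{DMS20} characterized
these matrices by the sign of an inner product, and they reduced them explicitly to double
potentials. Here we prove quantitative inequalities for double potentials (Theorem \ref{the:ineq})
and turn them into algorithms. The chain is not assumed to be reversible, sparse or rapidly mixing.

Let us fix the terminology, which follows \cite{DMS20}. The vector of ones is $\ind$.

\begin{definition}
An {\it inverse $M$-matrix} is a nonnegative nonsingular matrix $U$ such that the off-diagonal
entries of $M=U^{-1}$ are nonpositive. It is a {\it potential} if moreover $M\ind\ge0$, and a
{\it double potential} if $M\ind\ge 0$ and $M^t\ind\ge0$.
\end{definition}

The index set is $I=\{1,\dots,n\}$. We add a state $0$ and write $\bar C=C\cup\{0\}$ for
$C\subset I$. Every vector is extended by $y_0=0$. The canonical basis is $e_1,\dots,e_n$, and
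$e_0=0$. Restrictions to $C$ are written $y_C$ and $U_{CC}$. If $A$ is symmetric and positive
semidefinite, then $\|x\|_A^2=\langle Ax,x\rangle$.

An {\it operation} is an exact arithmetic operation or comparison of real numbers, the reading of an
entry, or the drawing of a uniform index or of a biased coin. Throughout, $0<\eps\le 1/2$, and
$n\ge16$ wherever $\log\log n$ appears. The constants in $O(\cdot)$ and $\lesssim$ are absolute.

\begin{definition}
Let $A$ be a matrix with $\langle Ax,x\rangle>0$ for all $x\neq0$. For $i\ne j$ in $\bar I$ and
$y\in\RR^n$ put
$$
\rho_{ij}=\langle A(e_i-e_j),e_i-e_j\rangle,\qquad
N_A(y)=\sum_{i\in I}\ \max_{j\in\bar I,\,j\neq i}\frac{(y_i-y_j)^2}{\rho_{ij}}.
$$
A {\it dipole step} for the system $Ax=b$, from a vector $x$ with residual $y=b-Ax$, is the following.
Draw $i\in I$ uniformly and take $j$ attaining the maximum above. With $t=(y_i-y_j)/\rho_{ij}$,
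replace $x$ by $x+t(e_i-e_j)$ and $y$ by $y-tA(e_i-e_j)$.
\end{definition}

A dipole step costs $O(n)$ operations. Our main result is the following.

\begin{theorem}
\label{the:1}
Let $U$ be a double potential of size $n$, let $b\in\RR^n$ and $x^*=U^{-1}b$. Consider the quadratic
form $Q(x)=\langle Ux,x\rangle$, which is positive definite.
\begin{enumerate}[(i)]
\item If $U$ is symmetric, the vector $x_k$ obtained from $0$ by $k$ dipole steps satisfies
$$
\EE\, Q(x_k-x^*)\le \Big(1-\frac1n\Big)^k Q(x^*).
$$
\item In general, there is a randomized algorithm which, given $U$, $b$ and $\eps$, returns $x$ with
\begin{equation}
\label{eq:goal}
\EE\, Q(x-x^*)\le\eps^2\,Q(x^*),
\end{equation}
and whose expected number of operations is $O\big(n^2(\log\log n)^4\log(1/\eps)\big)$.
\end{enumerate}
\end{theorem}

\begin{example}
Part $(i)$ fails without symmetry. Let $n=5$, and let $U_{ij}=1$ for $i\le j$ and $U_{ij}=0$
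otherwise. This is a double potential, and all the $\rho_{ij}$ are equal to $1$. For $b=(1,3,4,3,1)^t$
we have
$$
x^*=(-2,-1,1,2,1)^t,\qquad Q(x^*)=6.
$$
After one dipole step, $Q(x_1-x^*)$ equals $6,\,15,\,14,\,6,\,15$ for $i=1,\dots,5$ respectively.
No choice of $i$ reduces the error.
\end{example}

To pass to all inverse $M$-matrices, let $D$ and $E$ be the diagonal matrices with entries
$D_{ii}=1/(U\ind)_i$ and $E_{ii}=1/(U^t\ind)_i$. By Theorem 1.2 of \cite{DMS20}, if $U$ is an inverse
$M$-matrix then $D\,UE$ is a double potential.

\begin{theorem}
\label{the:2}
Let $U$ be an inverse $M$-matrix of size $n$, let $b\in\RR^n$ and $x^*=U^{-1}b$. The quadratic form
$Q(x)=\langle Ux,DE^{-1}x\rangle$ is positive definite, and a randomized algorithm computes a vector
$x$ satisfying \eqref{eq:goal}
\begin{enumerate}[(i)]
\item in $O(n^2\log(1/\eps))$ operations if $U$ is symmetric, in which case
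$Q(x)=\langle Ux,x\rangle$;
\item in an expected number $O\big(n^2(\log\log n)^4\log(1/\eps)\big)$ of operations in general.
\end{enumerate}
\end{theorem}

\begin{proof}
The double potential $W=D\,UE$ is computed in $O(n^2)$ operations. The change of variables $x=E\xi$
turns the system into $W\xi=Db$, and $\langle W\xi,\xi\rangle=Q(x)$. If $U$ is symmetric, then $D=E$
and $W$ is symmetric, so $\lceil 2n\log(1/\eps)\rceil$ dipole steps are enough by Theorem \ref{the:1}
$(i)$. Otherwise we apply Theorem \ref{the:1} $(ii)$ to $W$.
\end{proof}

The inequalities behind these results involve the symmetric parts
$$
K=\tfrac12(U+U^t),\qquad S=\tfrac12(M+M^t)
$$
of a double potential $U$ and of its inverse $M$. Both are positive definite. For $C\subset I$, let
$M^C$ be the matrix $(U_{CC})^{-1}$ completed by zeros to size $n$, and let $S^C$ be its symmetric
part. A random set has {\it density} $1/c$ if it contains each index independently with probability
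$1/c$.

\begin{theorem}
\label{the:ineq}
There is an absolute constant $A_0$ with the following property. Let $U$ be a double potential, let
$c\ge16$ and let $C$ be a random set of density $1/c$. Then, for all $y\in\RR^n$,
\begin{enumerate}[(i)]
\item $\langle My,y\rangle\le N_K(y)$;
\item $\langle K^{-1}y,y\rangle\le A_0\big(c^2N_K(y)+c\,\EE\langle (K_{CC})^{-1}y_C,y_C\rangle\big)$;
\item the matrix $H=(M-M^C)^t+(1+\sqrt c)\,S^C$ satisfies
$\langle Hy,y\rangle\ge\langle My,y\rangle$ and
$$
\EE\,\|Hy\|_{S^{-1}}^2\le A_0\,c^{3/2}\log c\ \,\EE\langle Hy,y\rangle .
$$
\end{enumerate}
\end{theorem}

Part $(i)$ settles the symmetric case, and part $(ii)$ allows us to solve systems in $K$, which need not
be an inverse $M$-matrix. Part $(iii)$ gives a descent direction $K^{-1}U^tHy$ that can be computed
without knowing $M$. About $c^{3/2}\log c$ steps in this direction halve the error. Each step requires
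two systems on $C$, whose matrices have about $c^2$ times fewer entries than $U$. The recursion is
therefore cheap, because $3/2<2$.

For background on inverse $M$-matrices see \cite{Willoughby} and the book \cite{DMS14}. The closest
earlier result is due to Jambulapati, Shiragur and Sidford \cite{JSS}, and to Jambulapati, Li, Musco,
Shiragur, Sidford and Tian \cite[Theorem 4]{JLMSST}. They solve systems in a {\it symmetric} inverse
$M$-matrix with condition number $\kappa$ in time $O(n^2\,\mathrm{polylog}(n\kappa/\eps))$. Their method
uses semidefinite programming, and it also produces a spectral approximation of $M$, which ours does not.
Theorem \ref{the:2} removes the logarithms of $n$ and $\kappa$ from their bound. Without symmetry we are
not aware of an earlier bound better than the one for arbitrary matrices, which is governed by the
exponent of matrix multiplication (at most $9/4$ by \cite{OpenAI}). We make no use of fast matrix
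multiplication. The nearly linear time solvers of \cite{ST}, \cite{CKKPPRS} and \cite{AJSS} treat the
opposite situation, where the entries of $M$ are given and one wants to apply $U$.

Several ingredients have a history. Inequality $(i)$ rests on a vertex by vertex form of Foster's
identity \cite{Foster}. The choice of $j$ in a dipole step is the one used for support vector machines
by Fan, Chen and Lin \cite{FCL}, and the analysis by expected decrease of energy is in the spirit of
\cite{KOSZ}. Bounding a nonsymmetric form through the lengths of cycles is a known idea, see for instance
\cite{Mathieu}. Our recursions are organized like multigrid cycles \cite{Hackbusch}, and corrections on
random blocks are used for dense systems in \cite{DY}, at a cost that depends on the spectrum.

\section{Proof of Theorem \ref{the:1} and Theorem \ref{the:ineq}.}

The proofs use the excursions of the Markov chain associated with a double potential $U$. Define weights
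on $\bar I\times\bar I$, zero on the diagonal, by
$$
w_{ij}=-M_{ij}\quad (i\neq j\text{ in }I),\qquad w_{i0}=(M\ind)_i,\qquad w_{0i}=(M^t\ind)_i .
$$
They are nonnegative and {\it balanced}, that is, $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i\in\bar I$. For
$i\in I$ the common value is $M_{ii}$. Hence
\begin{equation}
\label{eq:form}
\langle f,My\rangle=\sum_{i,j\in\bar I}w_{ij}f_i(y_i-y_j),\qquad
\|y\|_S^2=\frac12\sum_{i,j\in\bar I}w_{ij}(y_i-y_j)^2 .
\end{equation}
If $\|y\|_S=0$ then $My=0$. So $S$ is positive definite, and so is $K=U^tSU=USU^t$. These two
factorizations give
\begin{equation}
\label{eq:norms}
\|Ux\|_S=\|x\|_K,\qquad \|Ux\|_{K^{-1}}=\|U^tx\|_{K^{-1}}=\|x\|_{S^{-1}},\qquad
\|x\|_K\le\|x\|_{S^{-1}},
\end{equation}
the inequality because $\|x\|_K^2=\langle Ux,x\rangle\le\|Ux\|_S\|x\|_{S^{-1}}$. We shall often use
that $\|x\|_{S^{-1}}$ is the maximum of $\langle f,x\rangle$ over $\|f\|_S=1$. Note also that $U^t$ is a
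double potential with the same $K$, $S$ and $S^C$ as $U$.

The {\it forward chain} jumps from $i\in I$ to $j\in\bar I$ with probability $w_{ij}/M_{ii}$, and the
{\it backward chain} does so with probability $w_{ji}/M_{ii}$. Both stop at $0$. They reach $0$ almost
surely, since a closed class $J\subset I$ would make $M$ block triangular with a singular diagonal block
$M_{JJ}$.

\begin{definition}
An {\it excursion} is a sequence $\omega=(\omega_0,\dots,\omega_m)$ in $\bar I$, with $m\ge1$, whose
interior points $\omega_1,\dots,\omega_{m-1}$ belong to $I\setminus\{\omega_0,\omega_m\}$. Its
{\it range} $|\omega|$ is one plus the number of distinct interior points. We put
$$
q(\omega)=\frac{\prod_{s=0}^{m-1}w_{\omega_s\omega_{s+1}}}{\prod_{s=1}^{m-1}M_{\omega_s\omega_s}},\qquad
\Delta_\omega y=y_{\omega_0}-y_{\omega_m},\qquad
\cD_\omega(y)=\sum_{s=0}^{m-1}(y_{\omega_s}-y_{\omega_{s+1}})^2 .
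$$
For $C\subset I$, the set $\Omega_C$ consists of the excursions with both ends in $\bar C$ and no
interior point in $C$.
\end{definition}

Let $C\subset B\subset I$. The visits of $\omega\in\Omega_C$ to $\bar B$ form an excursion, which we
denote by $\omega^B$. They also cut $\omega$ into elements of $\Omega_B$, which we call its {\it pieces}
and count with multiplicity. In the other direction, prolong $\sigma\in\Omega_B$ from its last point by
the forward chain, and independently from its first point by the backward chain, until both ends are in
$\bar C$. This gives a random element $\tilde\sigma$ of $\Omega_C$. We write $\mathbf E$ for the
expectation over these two chains only.

\begin{lemma}
\label{lem:exc}
Let $C\subset B\subset I$.
\begin{enumerate}[(i)]
\item For every function $F$ which is nonnegative or bounded,
$$
\sum_{\omega\in\Omega_C}q(\omega)\sum_{\sigma\text{ piece of }\omega}F(\sigma,\omega)
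=\sum_{\sigma\in\Omega_B}q(\sigma)\,\mathbf E\,F(\sigma,\tilde\sigma).
$$
\item $U_{CC}$ is a double potential, and
$$
\langle f,M^Cy\rangle=\sum_{\omega\in\Omega_C}q(\omega)f_{\omega_0}\Delta_\omega y,\qquad
\langle f,S^Cy\rangle=\frac12\sum_{\omega\in\Omega_C}q(\omega)\,\Delta_\omega f\,\Delta_\omega y .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Both chains reach $\bar C$ almost surely. So the elements of $\Omega_C$ that start at $i\in\bar C$ have
total weight $\sum_jw_{ij}$, and those that end at $i$ have total weight $\sum_jw_{ji}$. In particular
$q$ is a finite measure on $\Omega_C$, and likewise on $\Omega_B$.

\noindent$(i)$ If $\sigma=(\omega_u,\dots,\omega_v)$ is a piece of $\omega$, then
$$
q(\omega)=\prod_{s=1}^{u}\frac{w_{\omega_{s-1}\omega_s}}{M_{\omega_s\omega_s}}\cdot q(\sigma)\cdot
\prod_{s=v}^{m-1}\frac{w_{\omega_s\omega_{s+1}}}{M_{\omega_s\omega_s}} .
$$
The two products are the probabilities of the backward and forward prolongations that lead from $\sigma$
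to $\omega$. Summing over all excursions with a marked piece gives the formula.

\noindent$(ii)$ Let $h_j$ be the expected value of $y$ at the first visit to $\bar C$ of the forward
chain started at $j$. Then $h=y$ on $C$, and $Mh$ vanishes outside $C$. Thus $U_{CC}(Mh)_C=y_C$. Since
$y$ is arbitrary, $U_{CC}$ is nonsingular and $M^Cy=Mh$. For $i\in C$,
$$
(Mh)_i=\sum_jw_{ij}(y_i-h_j)=\sum_{\omega\in\Omega_C,\ \omega_0=i}q(\omega)\Delta_\omega y,
$$
which is the first formula. It has the shape of \eqref{eq:form}, the weight of $(i,j)$ being now the total
weight of the excursions from $i$ to $j$. We saw that these weights are balanced. This gives the second
formula, and shows that $(U_{CC})^{-1}$ has nonpositive off-diagonal entries and nonnegative row and
column sums.
\end{proof}

For $C=\{i\}$ and $y=e_i$, the proof shows that $U_{ji}/U_{ii}=h_j$ is a probability. Hence
$U_{ji}\le U_{ii}$.

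When $B=I$ the pieces are single steps. Let $\lambda_{ij}$ be the range of the prolongation of the step
$(i,j)$. Then Lemma \ref{lem:exc} $(i)$ gives, for every function $\varphi\ge0$,
\begin{equation}
\label{eq:edges}
\sum_{\omega\in\Omega_C}q(\omega)\,\varphi(|\omega|)\,\cD_\omega(y)
=\sum_{i,j\in\bar I}w_{ij}(y_i-y_j)^2\,\mathbf E\,\varphi(\lambda_{ij}).
\end{equation}

In the next lemma an excursion is charged for its range and not for its duration. This is why no
condition number appears in our results.

\begin{lemma}
\label{lem:det}
For $C\subset B\subset I$ and $y\in\RR^n$ we have, with all sums over $\omega\in\Omega_C$,
\begin{align}
\|y\|_{S^C}^2&\le\sum q(\omega)\,|\omega|\,\cD_\omega(y),\label{eq:d1}\\
\|S^Cy\|_{S^{-1}}^2&\le\sum q(\omega)\,|\omega|\,(\Delta_\omega y)^2,\label{eq:d2}\\
\|(M-M^C)y\|_{S^{-1}}^2&\le2\sum q(\omega)\,|\omega|^2\,\cD_\omega(y),\label{eq:d3}\\
\|(M^B-M^C)y\|_{S^{-1}}^2&\le2\sum q(\omega)\,|\omega|\,|\omega^B|^2\,\cD_{\omega^B}(y).\label{eq:d4}
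\end{align}
\end{lemma}

\begin{proof}
Put $\Theta_\omega(f,y)=\sum_{s=0}^{m-1}(f_{\omega_s}-f_{\omega_0})(y_{\omega_s}-y_{\omega_{s+1}})$. We
claim that every excursion satisfies
\begin{equation}
\label{eq:path}
(\Delta_\omega f)^2\le|\omega|\,\cD_\omega(f),\qquad
\Theta_\omega(f,y)^2\le|\omega|^2\,\cD_\omega(f)\,\cD_\omega(y).
\end{equation}
Erase simple loops from the interior of $\omega$ until none is left. This partitions the steps of
$\omega$ into cycles and one path from $\omega_0$ to $\omega_m$, each with at most $|\omega|$ steps. The
Cauchy--Schwarz inequality along the path gives the first bound. The increments of $y$ along a cycle add
up to zero. So, in the contribution of any part $\gamma$ to $\Theta_\omega$, we may replace
$f_{\omega_0}$ by $f_{\gamma_0}$. Now
$$
\max_s|f_{\gamma_s}-f_{\gamma_0}|\le\big(|\omega|\,\cD_\gamma(f)\big)^{1/2},\qquad
\sum_s|y_{\gamma_s}-y_{\gamma_{s+1}}|\le\big(|\omega|\,\cD_\gamma(y)\big)^{1/2}.
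$$
Multiplying, and summing over $\gamma$ with Cauchy--Schwarz, we get the second bound.

Let $\|f\|_S=1$. By \eqref{eq:edges} with $\varphi=1$, we have $\sum q(\omega)\cD_\omega(f)=2$. The
formula for $S^C$ in Lemma \ref{lem:exc} and the first bound in \eqref{eq:path} give \eqref{eq:d1}, and
also
$$
\langle f,S^Cy\rangle\le\frac12\Big(\sum q(\omega)\cD_\omega(f)\Big)^{1/2}
\Big(\sum q(\omega)|\omega|(\Delta_\omega y)^2\Big)^{1/2},
$$
which proves \eqref{eq:d2}. Since $\Delta_\omega y$ is the sum of $\Delta_\sigma y$ over the pieces of
$\omega$, the two parts of Lemma \ref{lem:exc} yield
$$
\langle f,(M^B-M^C)y\rangle=\sum q(\omega)\,\Theta_{\omega^B}(f,y)
\le\sum q(\omega)\,|\omega^B|\,\cD_{\omega^B}(f)^{1/2}\,\cD_{\omega^B}(y)^{1/2}.
$$
For $B=I$ we have $\omega^B=\omega$, and Cauchy--Schwarz gives \eqref{eq:d3}. For general $B$, the first
bound in \eqref{eq:path}, applied to each piece, shows that $\cD_{\omega^B}(f)\le|\omega|\,\cD_\omega(f)$.
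Then Cauchy--Schwarz gives \eqref{eq:d4}.
\end{proof}

We now let $C$ be random. The essential estimate is $(iii)$ below, which improves on the factor $c^2$ of
$(i)$ when $\EE\|y\|^2_{S^C}$ is small.

\begin{lemma}
\label{lem:rand}
Let $C$ be a random set of density $1/c$, where $c\ge2$, and let $y\in\RR^n$ be fixed.
\begin{enumerate}[(i)]
\item $\EE\|y\|_{S^C}^2\lesssim c\,\|y\|_S^2$ and
$\EE\|(M-M^C)y\|_{S^{-1}}^2\lesssim c^2\|y\|_S^2$.
\item $\EE\|S^Cy\|_{S^{-1}}^2\lesssim\|y\|_S^2+c\log c\ \EE\|y\|_{S^C}^2$.
\item If $c\ge16$, then
$\EE\|(M-M^C)y\|_{S^{-1}}^2\lesssim c^{3/2}\|y\|_S^2+c^2\,\EE\|y\|_{S^C}^2$.
\item There is a number $\ell(C)$ such that $\|f\|_{S^C}^2\le\ell(C)\|f\|_S^2$ for all $f$, and
$\EE\,\ell(C)^2\lesssim c^2\log^2(n+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the two chains up to the state $0$, independently of $C$. The symbols $\PP$ and $\EE$ refer to all the
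randomness. Given a trajectory, its first $k$ distinct points in $I$ are outside $C$ with probability
$(1-1/c)^k$. If $\lambda_{ij}>t$, one of the two chains visits more than $(t-1)/2$ distinct points before
it reaches $\bar C$. Therefore
\begin{equation}
\label{eq:tail}
\PP(\lambda_{ij}>t)\le 4e^{-t/(2c)}\qquad(t\ge0).
\end{equation}

\noindent$(i)$ Combine \eqref{eq:d1} and \eqref{eq:d3} with \eqref{eq:edges} and \eqref{eq:tail}.

\noindent$(ii)$ Split the sum in \eqref{eq:d2} at $t=6c\log c$. By Lemma \ref{lem:exc} $(ii)$, the
excursions with $|\omega|\le t$ contribute at most $2t\|y\|_{S^C}^2$. For the others we use
$(\Delta_\omega y)^2\le|\omega|\cD_\omega(y)$ and \eqref{eq:edges}, together with
$$
\EE\big(\lambda_{ij}^2\,;\,\lambda_{ij}>t\big)\lesssim (t+c)^2e^{-t/(2c)}\lesssim1 .
$$

\noindent$(iii)$ Let $a=c^{3/4}$, so that $2\le a\le c/2$. Take a random set $B$ of density $1/a$, and
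obtain $C$ by keeping each point of $B$ independently with probability $a/c$. By $(i)$,
$$
\EE\|(M-M^B)y\|_{S^{-1}}^2\lesssim c^{3/2}\|y\|_S^2 .
$$
Since $\cD_{\omega^B}(y)$ is the sum of $(\Delta_\sigma y)^2$ over the pieces of $\omega$, inequality
\eqref{eq:d4} and Lemma \ref{lem:exc} $(i)$ give
\begin{equation}
\label{eq:twoscale}
\EE\|(M^B-M^C)y\|_{S^{-1}}^2\le2\sum_\sigma q(\sigma)(\Delta_\sigma y)^2\,\PP(\sigma\in\Omega_B)\,
\EE\big(|\tilde\sigma|\,|\tilde\sigma^B|^2\ \big|\ \sigma\in\Omega_B\big),
\end{equation}
where $\sigma$ runs over all excursions.

Fix $\sigma$. Let $G_1$ be the number of distinct points, not on $\sigma$, that the forward prolongation
visits before it reaches $\bar C$, and let $G_1'$ be the number of those that lie in $B$. Define $G_2$ and
$G_2'$ in the same way for the backward prolongation. On the event $\{\sigma\in\Omega_B\}$,
$$
|\tilde\sigma|\le|\sigma|+2+G_1+G_2,\qquad|\tilde\sigma^B|\le3+G_1'+G_2' .
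$$
This event involves only the points of $\sigma$. Conditionally on it and on the trajectories, $G_\nu\ge k$
has probability at most $(1-1/c)^k$, and $G_\nu'\ge k$ has probability at most $(1-a/c)^k$. By
Cauchy--Schwarz, the conditional expectation in \eqref{eq:twoscale} is
$O\big((|\sigma|+c)(c/a)^2\big)$.

Next, $\PP(\sigma\in\Omega_B)=a^{-r}(1-1/a)^{|\sigma|-1}$, where $r\le2$ is the number of distinct ends of
$\sigma$ in $I$. The same formula holds for $C$, with $c$ in place of $a$. As $1-1/a\le(1-1/c)^2$,
$$
\PP(\sigma\in\Omega_B)\le(c/a)^2\,e^{-(|\sigma|-1)/c}\,\PP(\sigma\in\Omega_C).
$$
Finally $(|\sigma|+c)e^{-(|\sigma|-1)/c}\le2c$. So the right side of \eqref{eq:twoscale} is at most an
absolute constant times
$$
c\,(c/a)^4\sum_\sigma q(\sigma)(\Delta_\sigma y)^2\,\PP(\sigma\in\Omega_C)=2c^2\,\EE\|y\|_{S^C}^2 .
$$
The result follows from $M-M^C=(M-M^B)+(M^B-M^C)$.

\noindent$(iv)$ By \eqref{eq:d1} and \eqref{eq:edges} we can take
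$\ell(C)=2\max_{i,j}\mathbf E\lambda_{ij}$. Jensen's inequality and \eqref{eq:tail} give
$$
\EE\,e^{\ell(C)/(8c)}\le\sum_{i,j\in\bar I}\EE\,e^{\lambda_{ij}/(4c)}\le5(n+1)^2 .
$$
Thus $\PP(\ell(C)>t)\le5(n+1)^2e^{-t/(8c)}$, which implies the bound on the second moment.
\end{proof}

\begin{proof}(Theorem \ref{the:ineq})

\noindent$(i)$ Suppose first that $U$ is symmetric, so that $K=U$ and $w$ is symmetric. With $U_{0i}=0$,
put
$$
p_{ij}=w_{ij}(U_{ii}-U_{ji})\ge0\quad(i\in I,\ j\in\bar I),\qquad p_{0j}=0 .
$$
Then $\sum_jp_{ij}=(MU)_{ii}=1$ for $i\in I$, and $p_{ij}+p_{ji}=w_{ij}\rho_{ij}$. Hence \eqref{eq:form}
becomes
\begin{equation}
\label{eq:foster}
\langle My,y\rangle=\sum_{i\in I}\ \sum_{j\neq i}p_{ij}\frac{(y_i-y_j)^2}{\rho_{ij}} .
\end{equation}
Each inner sum is an average, so $\langle My,y\rangle\le N_U(y)$.

In general, $S$ is positive definite with nonpositive off-diagonal entries and $S\ind\ge0$. So $S^{-1}$ is
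a symmetric potential, and $\langle My,y\rangle=\langle Sy,y\rangle\le N_{S^{-1}}(y)$. The inequality in
\eqref{eq:norms} shows that $N_{S^{-1}}(y)\le N_K(y)$.

\noindent$(ii)$ By \eqref{eq:norms} there is $f$, which does not depend on $C$, with $\|f\|_S=1$ and
$\|y\|_{K^{-1}}=\langle f,My\rangle$. Using \eqref{eq:norms} for the double potential $U_{CC}$, we get
$$
\|y\|_{K^{-1}}=\langle f,(M-M^C)y\rangle+\langle f,M^Cy\rangle
\le\|(M-M^C)y\|_{S^{-1}}+\|f\|_{S^C}\,\|y_C\|_{(K_{CC})^{-1}} .
$$
Take expectations, and apply Cauchy--Schwarz and Lemma \ref{lem:rand} $(i)$. This gives
$$
\|y\|_{K^{-1}}^2\lesssim c^2\|y\|_S^2+c\,\EE\|y_C\|_{(K_{CC})^{-1}}^2,
$$
and $\|y\|_S^2\le N_K(y)$ by part $(i)$.

\noindent$(iii)$ We have $\langle Hy,y\rangle=\|y\|_S^2+\sqrt c\,\|y\|_{S^C}^2$, which proves the first
assertion. Part $(iii)$ of Lemma \ref{lem:rand}, applied to $U^t$, and part $(ii)$ of the same lemma give
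$$
\EE\|Hy\|_{S^{-1}}^2\lesssim c^{3/2}\|y\|_S^2+c^2\log c\ \EE\|y\|_{S^C}^2
\le c^{3/2}\log c\ \EE\langle Hy,y\rangle . \qedhere
$$
\end{proof}

From now on $A_0$ is a positive integer. The two algorithms below are recursive, and they share the
following conventions. Every step uses fresh randomness. A system of size $m<c$ is solved exactly by
Gaussian elimination, in $O(cm^2)$ operations. For $m\ge c$ we make recursive calls on random sets $C$ of
density $1/c$, and then
\begin{equation}
\label{eq:size}
\EE\,(\#C)^2\le 2m^2/c^2 .
\end{equation}
If $C$ is empty the call returns $0$. If $C$ is the whole index set, the call is replaced by Gaussian
elimination. This has probability $c^{-m}$ and adds $O(1)$ to the expected cost. So we may argue by
induction on $m$.

\begin{proposition}
\label{pro:K}
Let $K$ be the symmetric part of a double potential of size $m$, and let $r\in\RR^m$. In an expected
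number $O(m^2\log(1/\eps))$ of operations one can compute $d$ such that
$$
\EE\|d-K^{-1}r\|_K^2\le\eps^2\|K^{-1}r\|_K^2 .
$$
\end{proposition}

\begin{proof}
It is enough to obtain the factor $1/2$ in place of $\eps^2$ at an expected cost $\tau m^2$, with $\tau$
absolute, because the procedure can then be repeated on the residual.

Take $c=16A_0$ and $m\ge c$. Start from $d=0$, and write $z=K^{-1}r-d$ for the error and $y=Kz$ for the
residual. At each step, with probability $1-1/(cm)$, make a dipole step for $K$. Since
\begin{equation}
\label{eq:dipole}
\|z-t(e_i-e_j)\|_K^2=\|z\|_K^2-\frac{(y_i-y_j)^2}{\rho_{ij}}
\qquad\text{for } t=\frac{y_i-y_j}{\rho_{ij}},
\end{equation}
this lowers $\|z\|_K^2$ by $N_K(y)/m$ on average.

With probability $1/(cm)$, draw $C$ instead, and apply the procedure recursively to $K_{CC}$ and $y_C$.
This is allowed by Lemma \ref{lem:exc} $(ii)$. Add the result $g$, completed by zeros, to $d$, and update
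$y$. The exact solution $g^*$ of the smaller system is the $K$-orthogonal projection of $z$ on the vectors
supported in $C$. Hence
$$
\|z-g\|_K^2=\|z\|_K^2-\|g^*\|_K^2+\|g-g^*\|_K^2,\qquad\|g^*\|_K=\|y_C\|_{(K_{CC})^{-1}} .
$$
By induction this lowers $\|z\|_K^2$ by at least $\frac12\EE\|y_C\|_{(K_{CC})^{-1}}^2$ on average.

By Theorem \ref{the:ineq} $(ii)$, the expected decrease in one step is therefore at least
$$
\frac{N_K(y)}{2m}+\frac{\EE\|y_C\|_{(K_{CC})^{-1}}^2}{2cm}\ge\frac{\|y\|_{K^{-1}}^2}{2A_0c^2m}
=\frac{\|z\|_K^2}{2A_0c^2m}.
$$
So $2A_0c^2m$ steps give a factor at most $1/e<1/2$. On average $2A_0c$ of them make a recursive call. By
\eqref{eq:size}, the expected cost is at most
$$
O(m^2)+2A_0c\cdot\frac{2\tau m^2}{c^2}=O(m^2)+\frac{\tau m^2}{4},
$$
which is at most $\tau m^2$ if $\tau$ is large enough.
\end{proof}

\begin{proof}(Theorem \ref{the:1})

\noindent$(i)$ Here $K=U$. Let $z=x^*-x$ and $y=Uz$. By \eqref{eq:dipole}, a dipole step lowers $Q(z)$ by
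$N_U(y)/n$ on average. By Theorem \ref{the:ineq} $(i)$, $N_U(y)\ge\langle My,y\rangle=Q(z)$.

\noindent$(ii)$ The same parameters are used at all levels of the recursion:
$$
c=\max\big\{c_1,(\log\log n)^{5/2}\big\},\qquad\Gamma=A_0\,c^{3/2}\log c,\qquad
\delta=\frac1{8\sqrt c\,\Lambda}.
$$
Here $c_1\ge16$ is an absolute constant chosen below. The number $\Lambda$ is an absolute multiple of
$c\log n$ such that $\EE\,\ell(C)^2\le\Lambda^2$ for all double potentials of size at most $n$, see Lemma
\ref{lem:rand} $(iv)$. We prove the following statement by induction on $m\le n$, with
$\tau=O(c^2\log c)$:
\begin{quote}
$(*)$ for every double potential $U$ of size $m$ and every $b\in\RR^m$, one can compute $x$ with
$\EE\|x-Mb\|_{S^{-1}}^2\le\delta^2\|b\|_S^2$, at an expected cost of at most $\tau m^2$.
\end{quote}
This is clear for $m<c$. Let $m\ge c$, and assume $(*)$ for all smaller sizes.

{\it Systems on a random set.} Given $y$, draw $C$ of density $1/c$. Apply $(*)$ to $U_{CC}$ and to its
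transpose, with right side $y_C$. Let $g$ and $h$ be the results, completed by zeros. If $\xi$ is
supported in $C$, Lemma \ref{lem:rand} $(iv)$ gives, by duality,
$$
\|\xi\|_{S^{-1}}^2\le\ell(C)\,\|\xi_C\|_{((S^C)_{CC})^{-1}}^2 .
$$
So the conditional expectation of $\|g-M^Cy\|_{S^{-1}}^2$ given $C$ is at most
$\ell(C)\delta^2\|y\|_{S^C}^2\le\ell(C)^2\delta^2\|y\|_S^2$. The same holds for $h$, and therefore
\begin{equation}
\label{eq:coarse}
\EE\|g-M^Cy\|_{S^{-1}}^2\le\frac{\|y\|_S^2}{64c},\qquad
\EE\|h-(M^C)^ty\|_{S^{-1}}^2\le\frac{\|y\|_S^2}{64c}.
\end{equation}

{\it A descent step.} Given $x$, let $z=Mb-x$ be the error and $y=b-Ux=Uz$ the residual. Compute $g$ and
$h$ as above, and then
$$
r=y+U^t\Big(\frac{\sqrt c+1}2\,g+\frac{\sqrt c-1}2\,h\Big).
$$
Compute an approximation $d$ of $K^{-1}r$ by Proposition \ref{pro:K}, with precision $1/(24\Gamma)$.
Replace $x$ by $x+d/\Gamma$. We claim that
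\begin{equation}
\label{eq:descent}
\big(\EE\|z-d/\Gamma\|_K^2\big)^{1/2}\le\Big(1-\frac1{4\Gamma}\Big)\|z\|_K .
\end{equation}

To prove it, write $[\,\xi\,]=(\EE\|\xi\|_K^2)^{1/2}$ and normalize $\|z\|_K=\|y\|_S=1$. If $g$ and $h$
were exact, $r$ would be equal to $U^tHy$, because $U^tM^ty=y$. Let $d^*=K^{-1}U^tHy$. By
\eqref{eq:norms},
$$
\langle Kd^*,z\rangle=\langle Hy,Uz\rangle=\langle Hy,y\rangle,\qquad\|d^*\|_K=\|Hy\|_{S^{-1}} .
$$
Theorem \ref{the:ineq} $(iii)$ now gives
$$
[\,z-d^*/\Gamma\,]^2=1-\frac2\Gamma\,\EE\langle Hy,y\rangle+\frac1{\Gamma^2}\,\EE\|Hy\|_{S^{-1}}^2
\le1-\frac1\Gamma\,\EE\langle Hy,y\rangle\le1-\frac1\Gamma .
$$
In particular $[\,d^*\,]\le2\Gamma$. Since $\|K^{-1}U^t\xi\|_K=\|\xi\|_{S^{-1}}$, and the coefficients of
$g$ and $h$ add up to $\sqrt c$, the bounds \eqref{eq:coarse} give $[\,K^{-1}r-d^*\,]\le1/8$. Then
$[\,K^{-1}r\,]\le3\Gamma$. Proposition \ref{pro:K}, applied conditionally on $r$, gives
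$[\,d-K^{-1}r\,]\le1/8$. Altogether
$$
[\,z-d/\Gamma\,]\le1-\frac1{2\Gamma}+\frac1{4\Gamma},
$$
which is \eqref{eq:descent}. A descent step costs two recursive calls and, on average, $O(m^2\log c)$
further operations.

{\it The induction.} Start from $x=0$, for which $\|z\|_K=\|b\|_S$, and make $k$ descent steps. By
\eqref{eq:descent}, the residual $y$ then satisfies $\EE\|y\|_S^2\le e^{-k/(2\Gamma)}\|b\|_S^2$. Draw one
more set $C$, compute $g$ for this residual, and return $x+g$. Its error is
$$
My-g=(M-M^C)y+(M^Cy-g).
$$
By Lemma \ref{lem:rand} $(i)$ and \eqref{eq:coarse}, applied conditionally on $y$,
$$
\EE\|My-g\|_{S^{-1}}^2\lesssim c^2e^{-k/(2\Gamma)}\|b\|_S^2 .
$$
So the accuracy required in $(*)$ is reached with
$$
k=O\big(\Gamma\log(c/\delta)\big)=O\big(c^{3/2}\log c\,(\log c+\log\log n)\big)=O\big(c^{19/10}\log c\big),
$$
where we used $\log\log n\le c^{2/5}$. The implied constant does not depend on $c_1$, so we can choose
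$c_1$ such that $2k+1\le c^2/4$. By \eqref{eq:size}, the expected cost is then at most
$$
O(km^2\log c)+(2k+1)\frac{2\tau m^2}{c^2}\le O(m^2c^2\log c)+\frac{\tau m^2}2 .
$$
This proves $(*)$ when $\tau$ is a large absolute multiple of $c^2\log c$.

{\it Conclusion.} If $n<c$, then $n$ is bounded and Gaussian elimination is enough. Otherwise, by $(*)$
and \eqref{eq:size}, a descent step for $U$ has expected cost $O(n^2\log c)$. As $Q(z)=\|z\|_K^2$,
inequality \eqref{eq:descent} shows that $\lceil4\Gamma\log(1/\eps)\rceil$ descent steps from $x=0$ give
\eqref{eq:goal}. The total expected cost is $O(n^2c^{3/2}\log^2c\,\log(1/\eps))$, and
$c^{3/2}\log^2c\lesssim c^{8/5}\lesssim(\log\log n)^4$.
\end{proof}

\section{Some complements}

The output of our algorithms has only $n$ coordinates, so one may ask whether most entries of $U$ could be
left unread. The factor $n^2$ is in fact necessary, already for symmetric potentials.

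\begin{proposition}
Suppose that a randomized algorithm achieves \eqref{eq:goal} with $\eps=1/2$, for all symmetric potentials
of size $n$ and all $b$. Then, for some input, it reads on average at least
$\frac1{36}\big(\binom n2-2\big)$ entries of $U$.
\end{proposition}

\begin{proof}
Take $b=(1,2,\dots,n)^t$ and $U=\II+\theta(e_ie_j^t+e_je_i^t)$, where $0<\theta<1$ and $\{i,j\}$ is a
uniform random pair. This is a symmetric potential. It has the eigenvector $u=(e_i-e_j)/\sqrt2$, with
eigenvalue $1-\theta$, and its other eigenvalues are in $[1,2]$. Note that $\langle b,u\rangle\neq0$.

With probability at least $5/9$, the output satisfies $\|x-x^*\|_U\le\frac34\|x^*\|_U$. In that case, as
$\theta\uparrow1$ with $n$ fixed, the component of $x$ along $u$ is of exact order $(1-\theta)^{-1}$,
while the orthogonal component is of order at most $(1-\theta)^{-1/2}$. So, for $\theta$ close to $1$, the
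two largest coordinates of $x$ in absolute value identify the pair.

Let $T$ be the average number of entries read. With probability at least $5/9-1/18=1/2$, the algorithm
identifies the pair and reads at most $18T$ entries. Each entry read tests at most one pair, so this
probability is at most $(18T+1)/\binom n2$.
\end{proof}

Thus Theorem \ref{the:2} $(i)$ is optimal for fixed $\eps$, and part $(ii)$ is optimal up to the factor
$(\log\log n)^4$. We do not know whether this factor can be removed. It comes only from Lemma
\ref{lem:rand} $(iv)$, which is needed because the error of a recursive call depends on $C$.

The rate $1-1/n$ leads to a characterization of symmetric potentials. They are the only positive definite
matrices for which this rate can be reached by drawing the pair $\{i,j\}$ from a fixed distribution.

\begin{proposition}
A symmetric positive definite matrix $A$ is a potential iff there is a probability $\pi$ on the pairs of
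distinct points of $\bar I$ such that, for all $y\in\RR^n$,
$$
\sum_{\{i,j\}}\pi_{ij}\frac{(y_i-y_j)^2}{\rho_{ij}}\ge\frac1n\langle A^{-1}y,y\rangle .
$$
\end{proposition}

\begin{proof}
If $A$ is a potential, take $\pi_{ij}=(p_{ij}+p_{ji})/n$ and use \eqref{eq:foster}. Conversely, let
$L=n\sum\pi_{ij}(e_i-e_j)(e_i-e_j)^t/\rho_{ij}$. By hypothesis $L-A^{-1}$ is positive semidefinite, and
the trace of $(L-A^{-1})A$ is zero. Hence $A^{-1}=L$. This positive definite matrix has nonpositive
off-diagonal entries and nonnegative row sums, so $A$ is a potential.
\end{proof}

We finish with the euclidean error and with the recovery of $M$ from $U$. The second part combines Theorem
\ref{the:2} with a standard hashing argument, as in \cite{CM}. We write $\|\cdot\|$ for the euclidean norm
and for the corresponding operator norm.

\begin{proposition}
Let $U$ be an inverse $M$-matrix of size $n$, and suppose that a number $\kappa\ge\|U\|\,\|M\|$ is given.
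Put $T=n^2(\log\log n)^4\log(n\kappa/\eps)$.
\begin{enumerate}[(i)]
\item Given $b$, one can compute $x$ with $\EE\|x-Mb\|^2\le\eps^2\|Mb\|^2$, in an expected number $O(T)$
of operations.
\item Let $1\le s\le n$ be an integer, and let $t_i$ be the sum of the numbers $|M_{ij}|$, $j\in I$, with
the $s$ largest omitted. In an expected number $O(sT\log n)$ of operations one can compute a matrix
$\widehat M$ such that, with probability at least $1-1/n$,
$$
|\widehat M_{ij}-M_{ij}|\le\frac{t_i}{s}+\eps\|M\|\qquad\text{for all }i,j .
$$
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ Let $W=D\,UE$ and $y=W\xi$. Formula \eqref{eq:form} for $W$ and Cauchy--Schwarz give
$$
\|\xi\|^2=\sum_{i\in I}\Big(\sum_jw_{ij}(y_i-y_j)\Big)^2\le2\|W^{-1}\|\,\langle W\xi,\xi\rangle .
$$
Also $\langle W\xi,\xi\rangle\le\|W\|\,\|\xi\|^2$. The row and column sums of $U$ lie between $1/\|M\|$ and
$\sqrt n\,\|U\|$, so $D$ and $E$ have condition numbers at most $\sqrt n\,\kappa$. It follows that the
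extreme values of $Q(x)/\|x\|^2$ differ by a factor at most $2n^2\kappa^5$. Apply Theorem \ref{the:2} with
precision $\eps/(2n\kappa^3)$.

\noindent$(ii)$ Assign each index, independently and uniformly, to one of $20s$ classes. For each class
$J$, with indicator vector $\ind_J$, use $(i)$ to compute $x^J$ with
$\EE\|x^J-M\ind_J\|^2\le\eps^2\|M\|^2/20$. Estimate $M_{ij}$ by $x^J_i$, where $J$ is the class of $j$.
This estimate has the required accuracy unless one of the following happens: the index of one of the $s$
omitted entries, other than $j$, falls in $J$; the other entries of row $i$ with index in
$J\setminus\{j\}$ have absolute sum greater than $t_i/s$; or $\|x^J-M\ind_J\|>\eps\|M\|$. Each of these
events has probability at most $1/20$. Take for $\widehat M_{ij}$ the median of $O(\log n)$ independent
repetitions.
\end{proof}

If $U$ is a potential, then $t_i\le M_{ii}$ and $M_{ii}\ge1/U_{ii}\ge\|M\|/\kappa$. Taking
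$\eps=1/(2s\kappa)$, we recover from the Green matrix all the transition probabilities $-M_{ij}/M_{ii}$ of
the chain, with error $O(1/s)$. If each row of $M$ has at most $s$ nonzero entries, then $t_i=0$, and the
whole inverse is obtained at a cost which is logarithmic in the precision.

\end{document}
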